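# One-Sided Inference in High-Dimensional Expected Shortfall Regression with Arbitrary Tails or Arbitrary Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for a linear combination $a^{\mathrm T}\theta^*$ of sparse expected shortfall (ES) coefficients rest on two auxiliary assumptions: a model for the conditional quantile and a moment bound on the tail. We ask which linear hypotheses remain testable when either one is removed. If $a$ lies well inside the cone generated by the covariates, we construct a root-$n$ interval whose upper end needs no moment bound and whose lower end needs no quantile model. We derive the exact power envelope of both problems and show that the interval attains it. Outside the cone, and in particular for contrasts, neither assumption can be dropped. For the ES of an individual with binary covariates, the minimax accuracy of a moment-free upper limit is $2^s\sqrt{s\log p/n}$, exponential in the sparsity $s$. If sparse parities with noise are hard to detect, no polynomial-time limit is even consistent there, however slowly $s$ diverges.

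**Keywords:** balancing weights, computational barrier, expected shortfall, heavy-tailed data, power envelope

## 1. Introduction

Expected shortfall summarizes the lower tail of a distribution by averaging its quantiles below a level $\alpha\in(0,1)$. For a response $Y$ and covariates $X\in\mathbb R^p$, the linear ES model is

$$E_\alpha(Y|X):=\frac1\alpha\int_0^\alpha Q_t(Y|X)\,dt=X^{\mathrm T}\theta^*,\tag{1}$$

where $Q_t$ is the conditional $t$-quantile. We observe $n$ independent copies of $(X,Y)$ and study $\omega^*=a^{\mathrm T}\theta^*$ for a given loading $a$.

Most methods follow the two steps of Barendse (2020): estimate the quantile, then regress a pseudo-response on $X$. He et al. (2023) made the second step robust, and Zhang et al. (2025) developed coordinatewise inference in sparse light-tailed models. Wu et al. (2025) obtained asymptotic normality for linear combinations under a sparse linear quantile model, a bounded third moment, and the scaling $s\log p=o(\sqrt n)$. Y. Wang et al. (2026) allow any moment of order above two. Li et al. (2026) avoid a linear quantile model, but rely on a consistent initial estimator.

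These auxiliary assumptions are hard to verify, and they are not the object of interest. In the application of Wu et al. (2025), for example, the estimated tail index is about 2.3. We therefore ask: *for which loadings, and in which direction, can a hypothesis on $a^{\mathrm T}\theta^*$ be tested without one of them, and at what cost?*

The answer depends on the position of $a$ relative to the closed convex cone $\mathcal K$ generated by the support of $X$.

1. **Inside the cone**, one Wald interval has an upper end valid for arbitrary tails and a lower end valid for arbitrary quantile functions, still under $s\log p=o(\sqrt n)$. The cost is an explicit variance inflation. It is unavoidable even under very mild relaxations of the usual assumptions (Theorems 2–4).
2. **Outside the cone**, moment-free upper limits are infinite and quantile-free lower limits are inconsistent (Proposition 6).
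3. **On an extreme ray of the binary design**, the cost is exponential in $s$. Moreover, any consistent moment-free limit detects sparse parities with noise (Theorems 7 and 8).

Several ingredients are known. Two-sided inference on a mean is impossible without tail restrictions (Bahadur and Savage, 1956), whereas a nonnegative mean can be bounded from below (Anderson, 1969). Q. Wang et al. (2026) exploit nonnegativity to backtest given ES forecasts. Dorn et al. (2025) use the fact that a wrong quantile biases ES in a known direction to obtain valid sensitivity bounds. Our estimator has the residual-balancing form of Athey et al. (2018), whose nonnegative weights follow Zubizarreta (2015). Their analysis uses an accurate initial regression estimate. Here no uniformly consistent estimator of $\theta^*$ exists, and a different argument is needed.

As in Armstrong and Kolesár (2018), we require coverage on a large class and measure accuracy on a smaller one. Xie and Huang (2026) give evidence of computational barriers for linear functionals when the design covariance is unknown and $s\gg\sqrt n/\log p$. The barrier found here occurs with a known design and arbitrarily slowly growing $s$.

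**Notations:** Write $x_+=\max(x,0)$, $x^-=(-x)_+$ and $\ell=\log(p\vee n)$. The first covariate is an intercept. A vector is $s$-sparse if it has at most $s\ge1$ nonzero entries besides the first. The levels $\alpha$ and $c\in(0,1/2)$ are fixed, and $z=\Phi^{-1}(1-c)$. The quantities $p,s,a$ and the law of $(X,Y)$ may vary with $n$. The constants $C$ do not.

## 2. Preliminaries

### 2.1 Two Biases of Opposite Sign

Let $q(X)=Q_\alpha(Y|X)$ and $\varepsilon=Y-q(X)$. By Rockafellar and Uryasev (2002),

$$E_\alpha(Y|X)=\max_{t\in\mathbb R}\big[t-\alpha^{-1}\mathbb E\{(t-Y)_+|X\}\big],\tag{2}$$

and the maximum is attained at $q(X)$. Given a function $\widehat q$ and a threshold $\tau>0$, define the truncated pseudo-response

$$\widetilde Y=\widehat q(X)-\alpha^{-1}\min\{(\widehat q(X)-Y)_+,\tau\}.\tag{3}$$

With $\widehat q$ held fixed, (1) and (2) give

$$\mathbb E(\widetilde Y|X)=X^{\mathrm T}\theta^*+T(X)-D(X),\qquad T\ge0,\quad D\ge0,\tag{4}$$

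where

$$T(X)=\frac1\alpha\mathbb E\{(\widehat q(X)-\tau-Y)_+|X\},\qquad D(X)=\frac1\alpha\int_0^{\widehat q(X)-q(X)}\{F_{\varepsilon|X}(t)-\alpha\}\,dt.$$

Thus heavy tails bias $\widetilde Y$ upward, and quantile errors bias it downward.

### 2.2 The Variance of Nonnegative Weights

Any weight function with $\mathbb E\{w(X)X\}=a$ identifies $\omega^*$. The signs in (4) are preserved when $w\ge0$. Let $\sigma^2(X)=\operatorname{var}(\varepsilon^-|X)/\alpha^2$ and define

$$V_+=\inf\big\{\mathbb E(w^2\sigma^2):\ w\ge0,\ \mathbb E(wX)=a\big\}.$$

Without the sign constraint, the infimum is the weighted least squares variance $V=a^{\mathrm T}\{\mathbb E(XX^{\mathrm T}/\sigma^2)\}^{-1}a$.

For $w\ge0$ and any $u\in\mathbb R^p$,

$$w^2\sigma^2\ge2wX^{\mathrm T}u-(X^{\mathrm T}u)_+^2/\sigma^2,\tag{5}$$

with equality at $w^*=(X^{\mathrm T}u)_+/\sigma^2$. Hence, if $u$ solves

$$\mathbb E\{(X^{\mathrm T}u)_+X/\sigma^2\}=a,\tag{6}$$

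then $w^*$ is optimal and $V_+=a^{\mathrm T}u=\mathbb E\{(X^{\mathrm T}u)_+^2/\sigma^2\}$.

For example, let $\sigma\equiv1$, let the second covariate be uniform on $[-1,1]$, and let the later ones be centered and independent of it. For $a=(1,t,0,\dots,0)^{\mathrm T}$ we have $V=1+3t^2$. Then $V_+=V$ for $0\le t\le1/3$, while $V_+=8/\{9(1-t)\}$ for $1/3\le t<1$.

## 3. Positively Weighted Debiasing

Suppose $s\ell=o(\sqrt n)$, and choose a sequence $\gamma$ with

$$\gamma\to\infty,\qquad\gamma^{10}s\ell=o(\sqrt n).\tag{7}$$

Put $\tau=n^{1/3}$ and $k=\lceil\gamma s\rceil$. Set aside $m=\lceil n/\gamma\rceil$ pilot observations. Let $\mathbb E_N$ and $\|\cdot\|_N$ denote the average and root mean square over the other $N=n-m$ observations.

On the pilot sample, with $\rho_\alpha(t)=t\{\alpha-\mathbb 1(t<0)\}$, compute

$$\widehat\beta\in\operatorname*{argmin}_\beta\ \frac1m\sum_{i=1}^m\rho_\alpha(Y_i-X_i^{\mathrm T}\beta)+6\sqrt{\ell/m}\,\|\beta\|_1.\tag{8}$$

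Let $\widehat q(x)$ be $x^{\mathrm T}\widehat\beta$ clipped to $[-\tau/4,\tau/4]$, and form (3) on the main sample.

Next, minimize $\frac12\|\widetilde Y-X^{\mathrm T}\theta\|_N^2+\lambda\|\theta\|_1$ for $\lambda=1/n,2/n,4/n,\dots$. Let $\widehat\theta$ be the first solution with at most $k$ nonzero entries.

Finally, take a positive working variance $v(x)$, which may be constant or fitted on the pilot sample. Solve the quadratic program

$$\min_{w\in\mathbb R^N}\mathbb E_N(vw^2)\quad\text{subject to}\quad\|a-\mathbb E_N(wX)\|_\infty\le\gamma\sqrt{\ell/n},\qquad\gamma^{-1}\le w_i\le\gamma.\tag{9}$$

With its solution $w$, set

$$\widehat\omega=a^{\mathrm T}\widehat\theta+\mathbb E_N\{w(\widetilde Y-X^{\mathrm T}\widehat\theta)\},\qquad\widehat\varsigma=\|w(\widetilde Y-X^{\mathrm T}\widehat\theta)\|_N,$$

$$\widehat L=\widehat\omega-\frac{z\widehat\varsigma+\gamma^{-1}}{\sqrt N},\qquad\widehat U=\widehat\omega+\frac{z\widehat\varsigma+\gamma^{-1}}{\sqrt N}.$$

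If (9) is infeasible, set $\widehat L=-\infty$ and $\widehat U=\infty$.

**Remark 1** *When $p>n$ the weights balance the covariates only approximately. The imbalance multiplies $\widehat\theta-\theta^*$, which can be arbitrarily large here. The floor $w_i\ge\gamma^{-1}$ compensates for this. The estimate $\widehat\theta$ can be badly biased only if the bias in (4) is large, and the floor converts that same bias into enough conservativeness to absorb the imbalance.*

## 4. Theoretical Analysis

### 4.1 Validity and Length

The first condition is always assumed. Its last requirement serves only to justify clipping $\widehat q$.

**Condition 1** *Model (1) holds with an $s$-sparse $\theta^*$. Moreover, $\|X\|_\infty\le1$, the eigenvalues of $\Sigma=\mathbb E(XX^{\mathrm T})$ lie in $[1/K,K]$, and $|q(X)|\le Kn^{1/4}$.*

**Condition 2 (quantile)** *For some $s$-sparse $\beta^*$, $|q(X)-X^{\mathrm T}\beta^*|\le K/\sqrt n$. On $[-1/K,1/K]$, the conditional law of $\varepsilon$ has a density with values in $[1/K,K]$.*

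**Condition 3 (moment)** *$\mathbb E\{(\varepsilon^-)^3|X\}\le K$.*

Let $\mathcal Q_n(K)$ be the class of laws satisfying Conditions 1 and 2. Its lower tails need only be integrable, and its upper tails are unrestricted. Let $\mathcal M_n(K)$ be the class satisfying Conditions 1 and 3. Its quantile functions need no structure, and densities need not exist. We call $\mathcal R_n(K)=\mathcal Q_n(K)\cap\mathcal M_n(K)$ the regular class. On it, $\sigma$ is bounded above and away from zero.

An upper limit $U$ is *$\mathcal Q$-valid* if, for every $K$,

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal Q_n(K)}P(\omega^*\le U)\ge1-c.$$

*$\mathcal M$-validity* of a lower limit is defined in the same way. Valid limits give level-$c$ tests of one-sided hypotheses.

**Theorem 2** *Under (7), for every sequence of loadings, $\widehat U$ is $\mathcal Q$-valid and $\widehat L$ is $\mathcal M$-valid.*

The limits are informative when $a$ is proportional to the covariate mean of a reweighted population. The simplest case is $a=\mathbb EX$, for which $\omega^*$ is the average conditional ES.

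**Condition 4** *(i) $a=\mathbb E\{w^\circ(X)X\}$ for some $w^\circ$ with $1/K\le w^\circ\le K$. (ii) Equation (6) has a solution with $\|u\|_1\le K$.*

Part (ii) is the analogue of the bound on $\|\Sigma^{-1}a\|_1$ in Wu et al. (2025). For a fixed regular law, both parts hold, for some $K$, at every interior point of $\mathcal K$. Indeed, the loadings satisfying (i) for some $K$ form a dense convex subset of $\mathcal K$. Also, (6) is the stationarity equation of $\mathbb E\{(X^{\mathrm T}u)_+^2/\sigma^2\}-2a^{\mathrm T}u$, which is coercive for interior $a$.

**Theorem 3** *Assume (7), $P_n\in\mathcal R_n(K)$, Condition 4(i), and $1/K\le v\le K$. Then $\widehat\varsigma=O_{\mathbb P}(1)$ and $\sqrt n(\widehat\omega-\omega^*)/\widehat\varsigma\xrightarrow{\rm d}\mathcal N(0,1)$.*

*Suppose also that Condition 4(ii) holds and that $v$ is proportional to $\sigma^2$ up to a uniform factor $1+o_{\mathbb P}(1)$. Then $\widehat\varsigma^2/V_+\to1$ in probability. For every $h>0$, both*

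$$P_n\big(\widehat U<\omega^*+h\sqrt{V_+/n}\big)\quad\text{and}\quad P_n\big(\widehat L>\omega^*-h\sqrt{V_+/n}\big)$$

*converge to $\Phi(h-z)$.*

### 4.2 The Power Envelope

Call the design *diffuse* if its largest atom has mass $o(n^{-2})$. One continuous covariate suffices.

**Theorem 4** *Let $P_n\in\mathcal R_n(K)$ satisfy Condition 4, with $s-\|\theta^*\|_0\to\infty$. Let $h>0$, and let $M_n\to\infty$ arbitrarily slowly.*

*(a) Every $\mathcal Q$-valid $U$ satisfies*

$$\limsup_n P_n\big(U<\omega^*+h\sqrt{V_+/n}\big)\le\Phi(h-z).$$

*This remains true if coverage is required only at laws with $\mathbb E\{(\varepsilon^-)^2|X\}\le M_n$.*

*(b) If the design is diffuse, every $\mathcal M$-valid $L$ satisfies*

$$\limsup_nP_n\big(L>\omega^*-h\sqrt{V_+/n}\big)\le\Phi(h-z).$$

*This remains true if coverage is required only at laws whose quantile function is uniformly within $M_nn^{-1/4}$ of that of $P_n$.*

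So the full cost $V_+$ is incurred as soon as the variance bound diverges or the quantile error exceeds order $n^{-1/4}$. Removing the assumption altogether costs nothing more. In particular, a debiased interval with asymptotic variance below $V_+$ cannot have either robustness property.

**Remark 5** *The constant in (a) uses the $K/\sqrt n$ tolerance in Condition 2. Under exact linearity, the sign of $\varepsilon$ could serve as a control variate, and we do not claim that $V_+$ is then the sharp constant. The remaining lower bounds for upper limits leave the quantile function unchanged. They therefore also hold in the exact joint linear model.*

Loadings outside $\mathcal K$ are exactly those for which some $u$ has $X^{\mathrm T}u\le0$ almost surely and $a^{\mathrm T}u>0$.

**Proposition 6** *Let $P_n\in\mathcal R_n(K)$. Suppose such a $u$ exists with $\|u\|_1\le1$ and with $\theta^*+tu$ $s$-sparse for all $t$. Then every $\mathcal Q$-valid $U$ has*

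$$P_n(U=\infty)\ge1-c-o(1).$$

*If the design is diffuse, every $\mathcal M$-valid $L$ has $P_n(L\le\omega^*-d_0a^{\mathrm T}u)\ge1-c-o(1)$, where $d_0=d_0(\alpha,K)>0$.*

If $|a_j|>a_1$ for some $j\ge2$, and $\theta^*$ has fewer than $s$ nonzero slopes, take $u=\{\operatorname{sign}(a_j)e_j-e_1\}/2$. This covers every slope and every contrast between covariate profiles. Taking $u=-e_1$ for the loading $-a$ shows that the two assumptions in Theorem 2 cannot be interchanged when $a_1>0$.

### 4.3 The Expected Shortfall of an Individual

In this subsection $p\ge n$, the nonconstant covariates are independent and uniform on $\{-1,1\}$, and all classes are restricted to this design. The loading is one covariate profile, which by symmetry we take to be $a=(1,\dots,1)^{\mathrm T}$. We do not impose (7).

Under both auxiliary assumptions, the $\ell_1$ bound of Wu et al. (2025) gives accuracy $s\sqrt{\log p/n}$ in polynomial time. Without the moment bound, the rate becomes

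$$r_n=2^s\sqrt{s\log p/n}.$$

**Theorem 7** *(a) If $r_n\to0$, there is a $\mathcal Q$-valid $U$ such that, for every $K$ and some $C=C(\alpha,K)$,*

$$\sup_{P\in\mathcal R_n(K)}P(U>\omega^*+Cr_n)\to0.$$

*(b) For some $K=K(\alpha)$, every $\mathcal Q$-valid $U$ satisfies*

$$\sup_{P\in\mathcal R_n(K)}P\Big\{U\ge\omega^*+\frac\alpha{16}\min(r_n,1)\Big\}\ge1-c-o(1).$$

*Hence a valid limit that is uniformly consistent on regular laws exists if and only if $4^ss\log p=o(n)$.*

The limit in (a) searches over subsets of covariates. To see why, consider the *sparse parity problem*. We observe $n$ independent pairs $(X_i,B_i)$ with $B_i\in\{-1,1\}$. We must test $\mathbb E(B|X)=0$ against $\mathbb E(B|X)=\frac12\prod_{j\in S}X_j$, for an unknown set $S$ of $s$ nonconstant covariates.

The best known algorithms take time $p^{\Omega(s)}$ (see Valiant, 2015), and hardness is a standard assumption (e.g., Klivans and Kothari, 2014). We use it in the following form: when $p=n$, $s\to\infty$ and $s=o(\log n)$, the worst-case power of any randomized polynomial-time test exceeds its size by at most $o(1)$.

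**Theorem 8** *Let $P_0$ be the law under which $Y$ is uniform on $[-\alpha,1-\alpha]$ and independent of $X$. For any $\mathcal Q$-valid $U$, there is a test for sparse parity that uses one evaluation of $U$ and $O(n)$ further operations, counting a uniform draw as one. Its power is at least $1-c-o(1)$ against every $S$, and its size is $P_0(U\ge\omega^*+\alpha/16)$.*

*Consequently, under the hardness assumption, every polynomial-time $\mathcal Q$-valid limit satisfies*

$$P_0(U\ge\omega^*+\alpha/16)\ge1-c-o(1),$$

*although the minimax rate in this regime is $n^{-1/2+o(1)}$.*

**Remark 9** *A gap persists if coverage is required only under a bounded conditional moment of order $\kappa\in(1,2)$. The same proof then gives a polynomial-time lower bound of $n^{1/\kappa-1-o(1)}$; see Appendix B.6.*

## 5. Discussion

For loadings inside the covariate cone, each auxiliary assumption of ES regression protects only one end of the confidence interval. A finding that risk is high can be certified without restricting the tails. A finding that risk is low can be certified without modeling the quantile. Comparisons between groups need both.

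Our coverage guarantees are asymptotic, and the finite-sample choice of $\gamma$ deserves study. On the boundary of the cone, we have treated only upper limits at the profiles of the binary design. The statistical and computational rates on general faces remain open, as does the constant in Remark 5.

## Appendix A. Auxiliary Lemmas

Stochastic orders refer to an arbitrary sequence of laws in the stated class, which gives uniformity. Suprema over $x$ are essential suprema under the design.

**Lemma 10** *On $\mathcal Q_n(K)$, if $m\le n$ and $s^2\ell/m\to0$, then*

$$\sup|\widehat q-q|=O_{\mathbb P}(s\sqrt{\ell/m}),\qquad\sup D=O_{\mathbb P}(s^2\ell/m),\qquad\int D\,dP_X=O_{\mathbb P}(s\ell/m).$$

**Lemma 11** *Assume Condition 1 and (7). Let $\Delta=\widehat\theta-\theta^*$ and $\Lambda=\|\mathbb E_N\{X(\widetilde Y-X^{\mathrm T}\theta^*)\}\|_\infty$. With probability tending to one,*

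$$\|\Delta\|_1\le Ck(\Lambda+1/n),\qquad\|X^{\mathrm T}\Delta\|_N\le C\sqrt k(\Lambda+1/n).$$

The next two lemmas change ES almost invisibly. They adapt the contamination argument of Bahadur and Savage (1956) and the random-label argument of Barber (2020). In both, $P$ satisfies the density requirement of Condition 2 and has a finite ES function $e(x)$, not necessarily linear. All laws constructed have the same design as $P$.

**Lemma 12** *Let $d(x)\ge0$ and $0<\pi\le1/2$. There is a law $P'$ with ES function $e-d$ and the same quantile function as $P$. It satisfies the density requirement with constant $2K$, and $\mathrm{TV}(P^n,P'^n)\le n\pi$. For $\kappa\ge1$,*

$$\mathbb E'\{(\varepsilon^-)^\kappa|X\}\le2^\kappa\big[\mathbb E\{(\varepsilon^-)^\kappa|X\}+\pi^{1-\kappa}d(X)^\kappa\big].$$

Letting $\pi\downarrow0$ gives a useful consequence. Suppose $P$ satisfies Conditions 1 and 2 except for (1), and $e(X)\ge X^{\mathrm T}\vartheta$ for an $s$-sparse $\vartheta$. Then every $\mathcal Q$-valid $U$ satisfies

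$$P(U\ge a^{\mathrm T}\vartheta)\ge1-c-o(1),\quad\text{uniformly in such }P\text{ and }\vartheta.\tag{10}$$

**Lemma 13** *There is $d_0=d_0(\alpha,K)>0$ with the following property. Let the design be diffuse and $0\le d(x)\le d_0$. Then there are finitely many laws with ES function $e+d$, quantile functions within $C\sqrt d$ of $q$, and density ratios to $P$ in $[1/2,3/2]$, such that the average of their $n$-fold products is within $o(1)$ of $P^n$ in total variation.*

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 2

Let $\mathcal F$ be generated by the pilot sample and all covariates. We may work on the $\mathcal F$-measurable event that (9) is feasible. By (4),

$$\widetilde Y_i=X_i^{\mathrm T}\theta^*+b_i+\zeta_i,\qquad b_i=T(X_i)-D(X_i).$$

Given $\mathcal F$, the $\zeta_i$ are independent and centered, with $|\zeta_i|\le\tau/\alpha$ and variances $\sigma_i^2$. Define

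$$G=\sqrt N\,\mathbb E_N(w\zeta),\qquad\varsigma^2=N^{-1}\sum_iw_i^2\sigma_i^2,\qquad\eta=\frac{\gamma\tau}{\alpha\sqrt N}.$$

By (7), $\gamma^{20}=o(n)$, so $\gamma^2\eta\to0$.

*Step 1: the effect of $\widehat\theta$.* We have the identity

$$\sqrt N(\widehat\omega-\omega^*)=G+\sqrt N\,\mathbb E_N(wb)+\sqrt N\{a-\mathbb E_N(wX)\}^{\mathrm T}\Delta.\tag{11}$$

Let $R$ be the absolute value of the last term plus $z\big|\widehat\varsigma-\|w(\zeta+b)\|_N\big|$. By (9) and Lemma 11, with probability tending to one,

$$R\le\gamma\sqrt\ell\,\|\Delta\|_1+z\gamma\|X^{\mathrm T}\Delta\|_N\le C\gamma^2s\sqrt\ell\,(\Lambda+1/n).$$

Now $\Lambda\le\mathbb E_N|b|+\|\mathbb E_N(X\zeta)\|_\infty$. Symmetrization and the sub-Gaussian maximal inequality bound the conditional mean of the last norm by

$$C\sqrt{\ell/N}\,\Big(N^{-1}\sum_i\sigma_i^2\Big)^{1/2}\le C\gamma\varsigma\sqrt{\ell/N},$$

where we used $w_i\ge1/\gamma$. Since $\gamma^3s\ell=o(\sqrt n)$,

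$$R\le\gamma^{-1}\sqrt N\,\mathbb E_N|b|+o_{\mathbb P}(1)\varsigma+o(1/\gamma).\tag{12}$$

*Step 2: the standard error.* Given $\mathcal F$, $\|w\zeta\|_N^2$ has mean $\varsigma^2$ and variance at most $\eta^2\varsigma^2$. Thus $\|w\zeta\|_N=\varsigma+O_{\mathbb P}(\eta)$. Likewise, $\mathbb E_N(w^2\zeta b)$ has mean zero and variance at most $\eta^2\|wb\|_N^2$. Completing the square gives $2\mathbb E_N(w^2\zeta b)+\|wb\|_N^2\ge-O_{\mathbb P}(\eta^2)$. Therefore

$$\varsigma-O_{\mathbb P}(\eta)\le\|w(\zeta+b)\|_N\le\varsigma+O_{\mathbb P}(\eta)+\gamma\|b\|_N.\tag{13}$$

*Step 3: absorbing the bias.* Because $|b|\le T+D$ and $1/\gamma\le w\le\gamma$,

$$wb-|b|/\gamma\ge-2\gamma D,\qquad-wb-|b|/\gamma\ge-2\gamma T.$$

Combining these inequalities with (11)–(13) yields

$$\begin{aligned}\sqrt N(\widehat U-\omega^*)&\ge G+\{z-o_{\mathbb P}(1)\}\varsigma+\{1-o_{\mathbb P}(1)\}/\gamma-2\gamma\sqrt N\,\mathbb E_ND,\\ \sqrt N(\omega^*-\widehat L)&\ge-G+\{z-o_{\mathbb P}(1)\}\varsigma+\{1-o_{\mathbb P}(1)\}/\gamma-2\gamma\sqrt N\,\mathbb E_NT.\end{aligned}$$

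On $\mathcal Q_n(K)$, Lemma 10 and Markov's inequality give $\gamma\sqrt N\,\mathbb E_ND=O_{\mathbb P}(\gamma^2s\ell/\sqrt n)=o_{\mathbb P}(1/\gamma)$.

On $\mathcal M_n(K)$, clipping gives $\widehat q-q\le\tau/2$ for large $n$. Hence $T\le\alpha^{-1}\mathbb E\{(\varepsilon^--\tau/2)_+|X\}\le C\tau^{-2}$, and $\gamma\sqrt N\,\mathbb E_NT=O(\gamma n^{-1/6})=o(1/\gamma)$.

*Step 4: normal approximation.* If $\varsigma\le\gamma^{-2}$, Chebyshev's inequality gives $\mathbb P\{|G|>1/(2\gamma)\,|\,\mathcal F\}\le4\gamma^{-2}$. Otherwise the Berry–Esseen error for $G/\varsigma$ is at most $C\eta/\varsigma\le C\gamma^2\eta$. In both cases, for each fixed $z'\in(0,z)$,

$$\mathbb P\{\pm G+z'\varsigma+1/(2\gamma)\ge0\,|\,\mathcal F\}\ge\Phi(z')-o(1).$$

Letting $z'\uparrow z$ proves both claims. ∎

### B.2 Proof of Theorem 3

By Hoeffding's inequality, the weights $w^\circ(X_i)$ are feasible with probability tending to one. On that event $\mathbb E_Nw^2\le C$. The intercept constraint gives $\mathbb E_Nw\ge1/K-o(1)$.

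The variable $\widetilde Y$ differs from $q(X)-\varepsilon^-/\alpha$ by at most $C|\widehat q-q|+(\varepsilon^--\tau)_+/\alpha$. By Lemma 10 and Condition 3, the conditional $L_2$ norm of this difference is uniformly $o_{\mathbb P}(1)$. Hence $\varsigma^2=\mathbb E_N(w^2\sigma^2)+o_{\mathbb P}(1)$, which is bounded above and away from zero with probability tending to one.

Both bias bounds in Step 3 now apply. Lemma 10 and $T\le C\tau^{-2}$ also give $\gamma\|b\|_N=o_{\mathbb P}(1)$. By (11)–(13),

$$\sqrt N(\widehat\omega-\omega^*)=G+o_{\mathbb P}(1),\qquad\widehat\varsigma=\varsigma+o_{\mathbb P}(1).$$

The first claim follows from Step 4 and $N/n\to1$.

For the second claim, the function $(1-K/\gamma)w^*+(K/\gamma)w^\circ$ takes values in $[1/\gamma,C]$ and balances $a$ in expectation. It is therefore feasible with probability tending to one. Optimality in (9) gives $\mathbb E_N(w^2\sigma^2)\le V_++o_{\mathbb P}(1)$. Conversely, (5) gives

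$$\mathbb E_N(w^2\sigma^2)\ge2a^{\mathrm T}u-2K\gamma\sqrt{\ell/n}-\mathbb E_N\{(X^{\mathrm T}u)_+^2/\sigma^2\}=V_+-o_{\mathbb P}(1).$$

The remaining statements follow from Slutsky's lemma. ∎

### B.3 Proof of Theorem 4

Condition 4(i) implies $V_+\asymp1$. Let $u'$ retain the $j=s-\|\theta^*\|_0$ entries of $u$ that are largest in absolute value. Then $\|u-u'\|_2\le K/\sqrt j\to0$, and $a^{\mathrm T}(u-u')=\mathbb E\{w^\circ X^{\mathrm T}(u-u')\}\to0$. Put

$$\delta=h\sqrt{V_+/n}\ u'/(a^{\mathrm T}u').$$

The vectors $\theta^*\pm\delta$ are $s$-sparse, and

$$a^{\mathrm T}\delta=h\sqrt{V_+/n},\qquad\|\delta\|_1\le C/\sqrt n,\qquad n\,\mathbb E\{(X^{\mathrm T}\delta)_+^2/\sigma^2\}\to h^2.\tag{14}$$

We produce the positive part of the shift $X^{\mathrm T}\delta$ by a smooth tilt, and hide the rest using Lemma 12 or 13.

*The tilt.* Let

$$Z=-\alpha^{-1}\{\varepsilon^-\wedge\log n-\mathbb E(\varepsilon^-\wedge\log n\,|X)\},\qquad\chi(X)=-\alpha^{-1}\mathbb E(\varepsilon^-Z|X).$$

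By Condition 3, both $\chi(X)$ and $\mathbb E(Z^2|X)$ equal $\sigma^2(X)+o(1)$ uniformly. For $|t(x)|\le C/\sqrt n$, define $d\widetilde P=\{1+t(X)Z\}\,dP_n$.

The conditional distribution function changes by at most $C|t|$, so the quantile moves by at most $C|t|$. At the old quantile, the concave objective in (2) changes by $t\chi$ and has slope at most $C|t|$ in absolute value. Thus the change in ES lies in

$$[\,t\chi,\ t\chi+Ct^2\,].\tag{15}$$

Suppose $t=\pm\{1+o(1)\}(X^{\mathrm T}\delta)_+/\chi$. Then $\sup|tZ|\to0$, and $n\mathbb E(t^2Z^2)\to h^2$ by (14). A Taylor expansion and the Lindeberg theorem give

$$\log\frac{d\widetilde P^{\,n}}{dP_n^n}\xrightarrow{\rm d}\mathcal N(-h^2/2,h^2)\quad\text{under }P_n.$$

By the Neyman–Pearson lemma and Le Cam's third lemma, an event of probability at most $c+o(1)$ under $\widetilde P$ has probability at most $\Phi(h-z)+o(1)$ under $P_n$.

*Part (a).* Take $t=(X^{\mathrm T}\delta)_+/\chi$. By (15), the ES function of $\widetilde P$ exceeds $X^{\mathrm T}(\theta^*+\delta)$ by some $d(X)\in[0,C/\sqrt n]$. Apply Lemma 12 with $\pi=1/(n\sqrt{M_n})$.

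The resulting law lies in $\mathcal Q_n(K')$ for a fixed $K'$ and has coefficient $\theta^*+\delta$. Its conditional second moment of $\varepsilon^-$ is $O(\sqrt{M_n})$, hence eventually at most $M_n$. Since $n\pi\to0$, validity gives $\widetilde P(U<\omega^*+a^{\mathrm T}\delta)\le c+o(1)$, as required.

*Part (b).* Take $t=-(1+n^{-1/4})(X^{\mathrm T}\delta)_+/\chi$. By (15), for large $n$ the ES function of $\widetilde P$ lies below $X^{\mathrm T}(\theta^*-\delta)$ by some $d(X)\in[0,C/\sqrt n]$.

The laws supplied by Lemma 13 lie in $\mathcal M_n(K')$ and have coefficient $\theta^*-\delta$. Their quantile functions are within $Cn^{-1/4}$ of that of $P_n$. Averaging their coverage probabilities gives $\widetilde P(L>\omega^*-a^{\mathrm T}\delta)\le c+o(1)$. ∎

### B.4 Proof of Proposition 6

Apply (10) with $\vartheta=\theta^*+tu$, and let $t\to\infty$ for each $n$. This proves the first claim. For the second, apply Lemma 13 with $d=-d_0X^{\mathrm T}u$. The resulting laws lie in $\mathcal M_n(K')$ and have coefficient $\theta^*-d_0u$. Average their coverage probabilities. ∎

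### B.5 Proof of Theorem 7

Write $r=r_n$. For $A\subseteq\{2,\dots,p\}$, let $I_A(x)=\mathbb 1(x_j=1\text{ for all }j\in A)$.

*Part (a).* Compute $\widehat q$ from (8) with $m=\lfloor n/2\rfloor$. Lemma 10 applies because $s^2\ell/n\le r^2$, and it gives $\sup D=o_{\mathbb P}(r)$. On the other half of the sample, use a logarithmic truncation in the manner of Catoni (2012):

$$\Gamma_i=\alpha^{-1}(\widehat q(X_i)-Y_i)_+,\qquad\check Y_i=\widehat q(X_i)-r^{-1}\log(1+r\Gamma_i).$$

For $|A|=2s$, let $\check Y_A$ be the average of $\check Y_i$ over the $n_A$ observations with $I_A(X_i)=1$, and set $\check Y_A=\infty$ if $n_A=0$. Define

$$U=\max_{|S|=s}\ \min_{A\supset S,\ |A|=2s}\check Y_A+13r.$$

There are at most $e^{2s\ell}$ sets $A$, and $\mathbb En_A\ge s\ell/(2r^2)$. By Chernoff's bound, all $n_A$ exceed $s\ell/(4r^2)$ with probability tending to one.

Condition on the pilot sample and the covariates. Then $\mu_i:=\mathbb E\Gamma_i=\widehat q(X_i)-X_i^{\mathrm T}\theta^*+D(X_i)$, and $\mathbb E(1+r\Gamma_i)\le e^{r\mu_i}$. Apply Markov's inequality at level $e^{-3s\ell}$ to the product of these factors over each cell. With probability tending to one, simultaneously for all $A$,

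$$\check Y_A\ge\frac1{n_A}\sum_{i:I_A(X_i)=1}X_i^{\mathrm T}\theta^*-\sup D-12r.\tag{16}$$

Let $S^*$ be a set of size $s$ containing the nonzero slopes of $\theta^*$. If $A\supset S^*$, the average in (16) equals $\omega^*$. Taking $S=S^*$ in the definition of $U$ proves validity.

On $\mathcal R_n(K)$, we have $\max_i\mathbb E\Gamma_i^2\le C$ with probability tending to one. Since $(1+y)^{-1}\le1-y+y^2$ for $y\ge0$,

$$\mathbb E(1+r\Gamma_i)^{-1}\le\exp(-r\mu_i+Cr^2).$$

The same argument, together with $D\ge0$, gives $\check Y_A\le\omega^*+Cr$ for all $A\supset S^*$. Every $S$ is contained in such an $A$. Hence $U\le\omega^*+(C+13)r$.

*Part (b).* Replacing $s$ by $\min(s,\lfloor\log_2n\rfloor)$ shrinks the classes and does not change $\min(r,1)$ for large $n$. So assume $s\le\log_2n$, and put $\epsilon=(\alpha/8)\min(r,1)$.

Choose a set $S_0$ of $s$ nonconstant covariates. Let $P$ be the regular law

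$$Y=-\epsilon\sum_{j\in S_0}X_j+\varepsilon,\qquad\varepsilon\sim\mathrm{Unif}[-\alpha,1-\alpha]\text{ independent of }X.$$

Define $\phi(y)=(4/\alpha)\operatorname{sign}(y+\alpha/2)\mathbb 1(-\alpha\le y\le0)$. Then $\int\phi=0$, $\int y\phi=\alpha$ and $\int\phi^2=16/\alpha$. For $|g|\le\alpha/8$, the density $1+g\phi$ on $[-\alpha,1-\alpha]$ lies in $[1/2,3/2]$. It has $\alpha$-quantile zero and ES equal to $-\alpha/2+g$.

From the other covariates form $s$ disjoint blocks of size $p'=\lfloor(p-1)/s\rfloor-1$. Let $S$ contain one uniformly chosen index from each block. Let $P_S$ be obtained from $P$ by giving $\varepsilon$ the conditional density $1+g_S(X)\phi$, where

$$g_S=\epsilon I_{S_0}(I_S-2^{-s})\ \ge\ \epsilon\Big\{\frac12+\sum_{j\in S_0\cup S}(X_j-1)\Big\}.\tag{17}$$

To check the inequality, note that $g_S\ge\epsilon/2$ when $I_{S_0\cup S}=1$. Otherwise $g_S\ge-\epsilon/2$, while the right side is at most $-3\epsilon/2$.

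Adding the right side of (17) to $X^{\mathrm T}\theta^*$ cancels the slopes on $S_0$. The sum is $X^{\mathrm T}\vartheta_S$ for an $s$-sparse $\vartheta_S$ with $a^{\mathrm T}\vartheta_S=\omega^*+\epsilon/2$. By (10),

$$P_S(U\ge\omega^*+\epsilon/2)\ge1-c-o(1)\quad\text{uniformly in }S.$$

It remains to compare the mixture of the $P_S^n$ with $P^n$. For independent copies $S,S'$, the overlap $J=|S\cap S'|$ is $\mathrm{Bin}(s,1/p')$. By convexity of $J\mapsto2^J$,

$$\mathbb E_X(g_Sg_{S'})=\epsilon^28^{-s}(2^J-1)\le\epsilon^24^{-s}J/s.$$

The second moment of the mixture likelihood ratio is therefore

$$\mathbb E_{S,S'}\Big\{1+\frac{16}\alpha\mathbb E_X(g_Sg_{S'})\Big\}^n\le\mathbb E\,p^{J/4}\le(1+p^{1/4}/p')^s\to1.$$

So the total variation distance tends to zero, which proves (b). ∎

### B.6 Proof of Theorem 8

Let $\epsilon=\alpha/8$. Given $(X_i,B_i)$, draw $Y_i$ from the density $1+\epsilon B_i\phi$ on $[-\alpha,1-\alpha]$. Reject when $U\ge-\alpha/2+\epsilon/2$.

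Under the null, the pairs $(X_i,Y_i)$ have law $P_0$, for which $\omega^*=-\alpha/2$. This gives the stated size.

Under the alternative $S$, the conditional quantile is zero and the ES function is

$$-\frac\alpha2+\frac\epsilon2\prod_{j\in S}X_j\ \ge\ -\frac\alpha2+\frac\epsilon2\Big\{1+\sum_{j\in S}(X_j-1)\Big\}.$$

Indeed, the two sides agree when $X_j=1$ for all $j\in S$. Otherwise the term in braces is at most $-1$. The right side is an $s$-sparse linear function with value $-\alpha/2+\epsilon/2$ at $a$. By (10), the power is at least $1-c-o(1)$.

For Remark 9, take $\epsilon=s^{-1}(n\log n)^{1/\kappa-1}$ instead. The gap between the two sides above is at most $\epsilon s$. Use Lemma 12 with $\pi=1/(n\log n)$ in place of (10). Then $n\pi\to0$ and $\pi^{1-\kappa}(\epsilon s)^\kappa=1$, so the resulting laws have bounded conditional moments of order $\kappa$. ∎

## Appendix C. Proof of Technical Lemmas

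### C.1 Proof of Lemma 10

We follow the argument of Belloni and Chernozhukov (2011). A subgradient of the empirical loss at $\beta^*$ is $m^{-1}\sum_iX_i\{\mathbb 1(Y_i\le X_i^{\mathrm T}\beta^*)-\alpha\}$. Its mean has sup norm at most $K^2/\sqrt n$. By Hoeffding's inequality, its sup norm is at most $3\sqrt{\ell/m}$ with probability tending to one. On this event, convexity and the basic inequality put $\widehat\beta-\beta^*$ in the cone $\{\delta:\|\delta\|_1\le4\sqrt{2s}\|\delta\|_2\}$.

Fix a large $A$, and consider the points $\delta$ of this cone with $\|\delta\|_2=\varrho:=A\sqrt{s\ell/m}$. For these, $|X^{\mathrm T}\delta|\to0$ uniformly. For $|t|\le1/K$,

$$t^2/(2K)\le\mathbb E\{\rho_\alpha(\varepsilon-t)-\rho_\alpha(\varepsilon)|X\}\le Kt^2/2.$$

So moving from $\beta^*$ to $\beta^*+\delta$ increases the population loss by at least $\varrho^2/(4K^2)-C/n$.

By symmetrization and contraction, the expected supremum of the centered empirical increment is at most $C\varrho\sqrt{s\ell/m}=C\varrho^2/A$. The change in the penalty obeys the same bound. Markov's inequality and convexity give $\mathbb P(\|\widehat\beta-\beta^*\|_2>\varrho)\le C/A+o(1)$.

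The cone inequality now yields $\sup|x^{\mathrm T}\widehat\beta-q(x)|=O_{\mathbb P}(s\sqrt{\ell/m})=o_{\mathbb P}(1)$. With probability tending to one, clipping is therefore inactive and $D\le K(\widehat q-q)^2/(2\alpha)$. The three claims follow. ∎

### C.2 Proof of Lemma 11

Let $\widehat\Sigma=\mathbb E_N(XX^{\mathrm T})$. Hoeffding's inequality gives $k\|\widehat\Sigma-\Sigma\|_{\max}=o_{\mathbb P}(1)$. Thus, with probability tending to one,

$$\|\delta\|_2^2/(2K)\le\delta^{\mathrm T}\widehat\Sigma\delta\le2K\|\delta\|_2^2\quad\text{whenever }\|\delta\|_1^2\le2k\|\delta\|_2^2.\tag{18}$$

Let $\delta$ be the error of a lasso solution with $\lambda\ge2\Lambda$. The basic inequality gives $\|\delta\|_1\le4\sqrt{2s}\|\delta\|_2$ and $\|X^{\mathrm T}\delta\|_N^2\le3\lambda\sqrt{2s}\|\delta\|_2$. By (18), $\|X^{\mathrm T}\delta\|_N^2\le36Ks\lambda^2$.

Every active coordinate satisfies $|(\widehat\Sigma\delta)_j|\ge\lambda/2$. If there were $k+1$ of them, the upper bound in (18) would give

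$$(k+1)\lambda^2/4\le2K\|X^{\mathrm T}\delta\|_N^2\le72K^2s\lambda^2.$$

This fails for large $\gamma$. Hence the selected penalty is at most $4\Lambda+1/n$.

The optimality conditions at the selected penalty give $\|\widehat\Sigma\Delta\|_\infty\le5\Lambda+1/n$. Also, $\Delta$ has at most $2k$ nonzero entries. Therefore

$$\|X^{\mathrm T}\Delta\|_N^2\le(5\Lambda+1/n)\|\Delta\|_1,\qquad\|\Delta\|_1\le2\sqrt{Kk}\,\|X^{\mathrm T}\Delta\|_N.$$

These two inequalities imply the result. ∎

### C.3 Proof of Lemma 12

Let $\xi$ be an independent Bernoulli($\pi$) variable, and put

$$Y'=Y-\xi\,\mathbb 1(\varepsilon\le0)\,d(X)/\pi.$$

The event $\{Y'\le q(X)\}$ equals $\{\varepsilon\le0\}$, and the conditional mean on it decreases by $d(X)$. On $[-1/K,0]$, the new residual density is

$$(1-\pi)f(y)+\pi f(y+d/\pi)\mathbb 1(y+d/\pi\le0)\in[1/(2K),K],$$

where $f$ is the old density. To the right of zero nothing changes. Thus the quantile is preserved and the ES function is $e-d$. The moment bound is immediate, and $\mathbb P(Y'\ne Y)\le\pi$ gives the total variation bound. ∎

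### C.4 Proof of Lemma 13

Fix $x$, and let $F$ denote both the conditional law of $\varepsilon$ and its distribution function. Put $\varrho=1/K$. Let $\nu_1,\nu_2,\nu_3$ be the uniform laws on $[-\varrho,-3\varrho/4]$, $[-3\varrho/4,-\varrho/2]$ and $[\varrho/2,\varrho]$. Define two signed measures of total mass zero:

$$\mu_1=\nu_3+(5\nu_1-7\nu_2)/2,\qquad\mu_2=4\alpha(\nu_2-\nu_1)/\varrho.$$

On the negative half-line, $\mu_1$ has mass $-1$ and first moment $0$, while $\mu_2$ has mass $0$ and first moment $\alpha$.

For $|t|,|t'|$ below a constant depending on $(\alpha,K)$, the measure $F+t\mu_1+t'\mu_2$ is a probability law with density ratio to $F$ in $[1/2,3/2]$. Its distribution function equals $F-t$ on $[-\varrho/2,\varrho/2]$. Its $\alpha$-quantile is therefore $y(t)=F^{-1}(\alpha+t)$, and $|y(t)|\le K|t|$. By (2), its ES exceeds that of $F$ by $t'+H(t)$, where

$$H(t)=\frac1\alpha\int_0^{y(t)}\{\alpha+t-F(y)\}\,dy=\frac1\alpha\int_0^ty(b)\,db\in\Big[\frac{t^2}{2\alpha K},\frac{Kt^2}{2\alpha}\Big].$$

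The function $H(t)+H(-t)$ is continuous and strictly increasing for small $t\ge0$. If $d_0$ is small enough, there is a unique small $t\ge0$ with $H(t)+H(-t)=2d(x)$, and $t\le C\sqrt{d(x)}$. Set $t'=\{H(-t)-H(t)\}/2$. The two laws

$$F^\pm=F\pm(t\mu_1+t'\mu_2)$$

average to $F$, and both raise ES by exactly $d(x)$. They depend measurably on $x$.

Since the design is diffuse, the covariate space has a finite partition into cells of mass $o(n^{-2})$. Assign a sign to each cell, and use $F^+$ or $F^-$ there accordingly. Each assignment gives a law with the required properties.

Now average over independent uniform signs. Whenever $X_1,\dots,X_n$ lie in distinct cells, the conditional law of the responses is the same as under $P^n$. The probability that two observations share a cell is $o(1)$. ∎
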